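# A Short Proof of Multiplier Consensus in Distributed Constrained Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the consensus theorem of Kahe and Kebriaei for cooperative Constrained Multi-agent Reinforcement Learning (CMARL). The theorem states that, in their distributed primal-dual algorithm, the agents' estimates of the Lagrange multipliers almost surely agree in the limit. Our proof consists of one projection estimate and one triangle inequality, taken over time and probability together. It needs no auxiliary lemma and only part of the original hypotheses. We also show that their second theorem, which identifies the common limit, is false as stated, and we prove a corrected version under an explicit hypothesis on the actor.

## I. Introduction

In cooperative CMARL, agents minimize a common long-run cost under constraints on network-wide averages. A Lagrangian method prices these constraints with multipliers. When there is no coordinator, each agent must keep its own copy of the multipliers, and the agents work on the same Lagrangian only if the copies come to agree.

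Kahe and Kebriaei [1] proposed an actor-critic algorithm of this kind. Their central result, [1, Theorem 1], is that the disagreement between the copies vanishes almost surely. Their remaining convergence statements rest on it, and it is the theorem we reprove.

**Related Works:** The proof in [1] follows the rescaling method of [2]–[4]. It divides the disagreement by the step size, expands a square, estimates the cross term, and shows that a nonlinear scalar recursion stays bounded. It also uses $\gamma^t/\gamma^{t+1}\to1$, which is not among the assumptions of [1].

The closest earlier result is due to Bianchi and Jakubowicz [5, Lemma 1]. They prove square-summability of the disagreement for a projected scheme, again through a rescaled nonlinear recursion, and they note that square-summable steps suffice for i.i.d. weights. Lee and Nedić [6] treat random gossip with an almost-supermartingale theorem. The shortest route we know of comes from decentralized stochastic gradient methods [7], [8]: square the one-step estimate, linearize it by Young's inequality with a tuned parameter, and sum the resulting recursion.

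Our ingredients are known. Bounding the norm of a whole signal by a fraction of itself is the small-gain idea [9], used for deterministic distributed optimization in [10], [11]. For a fixed weight matrix, a one-step estimate like (7) is derived and summed in [12, proof of Lemma 4]. The simplification here comes from applying the small-gain step directly to the random trajectory, so that no recursion for moments is formed.

**Contributions:**

1. We prove [1, Theorem 1] in full, with an explicit bound. The proof has no rescaling, cross term, tuned parameter or martingale theorem (Section IV-A).
2. We give an instance that meets every assumption of [1] and violates the conclusion of [1, Theorem 2] (Section V).
3. We prove a replacement for that statement, conditional on the actor tracking a continuous branch of local minima (Section IV-B).

The first item is independent of the other two.

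**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1$ is the vector of $N$ ones. For $x=(x_1,\dots,x_N)\in\mathbb R^{NK}$, put

$$\langle x\rangle=\frac1N\sum_n x_n,\qquad Jx=\mathbf 1\otimes\langle x\rangle,\qquad x_\perp=J_\perp x=x-Jx.$$

Thus $\|x_\perp\|$ is the distance from $x$ to the consensus subspace $\{\mathbf 1\otimes v:v\in\mathbb R^K\}$. The Euclidean projection $P_D$ onto a closed convex set $D$ is nonexpansive. At $x\in D$, we write $\hat P_D[v]=\lim_{\varepsilon\downarrow0}(P_D[x+\varepsilon v]-x)/\varepsilon$.

## II. Problem Formulation of Distributed CMARL

We use the model of [1]. There are $N$ agents, $K$ constraints, and finitely many states and actions. Agent $n$ follows a policy $\pi_{\theta_n}$, with $\theta_n$ in a compact convex set $\Theta_n$. The joint policy is $\pi_\theta=\prod_n\pi_{\theta_n}$, where $\theta\in\Theta=\prod_n\Theta_n$. After step $t$, agent $n$ receives an objective cost $c_n^{t+1}\in\mathbb R$ and a constraint cost $g_n^{t+1}\in\mathbb R^K$.

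**Assumption 1.** The policies are positive and twice continuously differentiable in $\theta$. Each $\pi_\theta$ induces an irreducible, aperiodic state chain.

Consequently, the long-run averages $\bar C_n(\pi_\theta)$ and $\bar G_n(\pi_\theta)$ of agent $n$'s two costs exist and are continuous in $\theta$.

**Assumption 2.** All immediate costs are bounded in norm by one deterministic constant.

These conditions are contained in Assumptions 1–3 of [1]. The goal is to minimize $C=\frac1N\sum_n\bar C_n$ subject to $G:=\frac1N\sum_n\bar G_n\le b$. The Lagrangian, and its version with local multipliers $\hat\lambda=(\hat\lambda_1,\dots,\hat\lambda_N)$, are

$$
\begin{aligned}
\mathcal L(\pi_\theta,\lambda)&=C(\pi_\theta)+\lambda^\top(G(\pi_\theta)-b),\\
\hat{\mathcal L}(\pi_\theta,\hat\lambda)&=\frac1N\sum_n\Big[\bar C_n(\pi_\theta)+\hat\lambda_n^\top(\bar G_n(\pi_\theta)-b)\Big].
\end{aligned}\tag{1}
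$$

## III. Algorithm

The algorithm of [1] has three time scales. A temporal-difference critic, with step $\alpha^t$, fits $w^\top\phi(s,a)$ to the differential action-value function $Q^{\pi_\theta}$ of $\hat{\mathcal L}$. An actor, with step $\beta^t$, performs projected policy-gradient descent. Its mean dynamics are

$$
\dot\theta_n=\hat P_{\Theta_n}\Big[-\nabla_{\theta_n}\hat{\mathcal L}-\mathbb E^{\pi_\theta}\big[(w_\theta^\top\phi-Q^{\pi_\theta})\nabla_{\theta_n}\log\pi_{\theta_n}\big]\Big],\tag{2}
$$

where $w_\theta$ is the critic's fixed point. The constraint estimates and the multipliers obey

$$
\hat G_n^{t+1}=(1-\alpha^t)\hat G_n^t+\alpha^tg_n^{t+1},\tag{3}
$$

$$
\hat\lambda^{t+1}=P_{\Lambda^N}\big[W^t\hat\lambda^t+\gamma^ty^t\big],\qquad W^t=\Xi^t\otimes\mathbf I_K,\quad y^t=\hat G^t-\mathbf 1\otimes b.\tag{4}
$$

Here $\Lambda\subset\mathbb R_+^K$ is compact and convex, and $\Xi^t$ is a random $N\times N$ matrix of communication weights. We take the initial values to be deterministic; if they are random, condition on them. The consensus proof uses only (3) and (4).

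## IV. Theoretical Results

We first prove that the multipliers reach consensus, and then determine where their common value goes.

### A. Consensus of the Multipliers

**Assumption 3.** The step sizes are deterministic and positive, $\alpha^t\to0$, and $\Gamma:=\big(\sum_t(\gamma^t)^2\big)^{1/2}<\infty$.

This follows from Assumption 4 of [1]. Let $\mathcal F^t$ be the history up to time $t$, which includes $\hat\lambda^t$ and $\Xi^0,\dots,\Xi^{t-1}$.

**Assumption 4.** Each $\Xi^t$ is nonnegative and doubly stochastic. For some constant $\rho<1$ and all $t$,

$$
\Big\|\mathbb E\big[(\Xi^t)^\top(\mathbf I_N-\tfrac1N\mathbf 1\mathbf 1^\top)\Xi^t\,\big|\,\mathcal F^t\big]\Big\|\le\rho\quad\text{a.s.}\tag{5}
$$

These are items 1 and 3 of Assumption 6 of [1]. The conditioning in (5) is left implicit there, but the bound is applied in this form in [1, Eq. (15)]. It makes no difference when $\Xi^t$ is independent of the past, and Remark 4 shows that it cannot be dropped in general.

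**Theorem 1** (Consensus; [1, Theorem 1]). *Under Assumptions 2–4, $\hat\lambda_\perp^t\to0$ almost surely. More precisely, $\sup_t\|y^t\|\le M$ for a deterministic constant $M$, and*

$$
\Big(\mathbb E\sum_{t=0}^\infty\|\hat\lambda_\perp^t\|^2\Big)^{1/2}\le\frac{\|\hat\lambda_\perp^0\|+M\Gamma}{1-\sqrt\rho}.\tag{6}
$$

*Proof:* From a deterministic time on, $\alpha^t\le1$, and (3) is a convex combination of $\hat G_n^t$ and a bounded cost. This gives $M$.

All agents project onto the same set, so $P_{\Lambda^N}[JW^t\hat\lambda^t]$ lies in the consensus subspace. Hence, by (4) and nonexpansiveness,

$$
\|\hat\lambda_\perp^{t+1}\|\le\big\|\hat\lambda^{t+1}-P_{\Lambda^N}[JW^t\hat\lambda^t]\big\|\le\|J_\perp W^t\hat\lambda^t\|+M\gamma^t.\tag{7}
$$

Since $\Xi^t\mathbf 1=\mathbf 1$, we have $J_\perp W^t\hat\lambda^t=J_\perp W^t\hat\lambda_\perp^t$, so (5) gives

$$
\mathbb E\|J_\perp W^t\hat\lambda^t\|^2\le\rho\,\mathbb E\|\hat\lambda_\perp^t\|^2.\tag{8}
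$$

Let $S_T=\big(\mathbb E\sum_{t=0}^T\|\hat\lambda_\perp^t\|^2\big)^{1/2}$, which is finite because $\Lambda$ is bounded. Split off the term $t=0$, bound the others by (7), and apply the triangle inequality for the norm $(\mathbb E\sum_t|\cdot|^2)^{1/2}$. By (8),

$$
S_T\le\|\hat\lambda_\perp^0\|+\sqrt\rho\,S_T+M\Gamma.\tag{9}
$$

Rearranging and letting $T\to\infty$ gives (6). The series in (6) is therefore finite almost surely, so its terms tend to zero. ∎

**Remark 1.** The single line (9) replaces the squaring, the cross-term estimate and the scalar recursion of the earlier proofs. Consecutive step sizes are never compared. Thus the proof covers $\gamma^t=(2+(-1)^t)/(t+1)$, which the assumptions of [1] allow but its proof does not treat. Of double stochasticity, only the row sums were used.

**Remark 2.** The exponent 2 is not essential. Assumption 4 gives $\|W^t\|\le1$, so (8) also holds with any exponent $p\ge2$ and the same $\rho$. Using the norm $(\mathbb E\sum_t|\cdot|^p)^{1/p}$ in (9) then gives consensus whenever $\sum_t(\gamma^t)^p<\infty$. This includes $\gamma^t=(t+1)^{-\nu}$ for every $\nu>0$.

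### B. Convergence of the Consensus Value

Let $\bar\theta(\hat\lambda)$ be the fixed point of (2), which [1] assumes to be unique and continuous in $\hat\lambda$. Let $F$ be the set of asymptotically stable equilibria of

$$
\frac{d\hat\lambda_n}{dt}=\hat P_\Lambda\big[\bar G_n(\pi_{\bar\theta(\hat\lambda)})-b\big],\qquad n=1,\dots,N.\tag{10}
$$

Theorem 2 of [1] asserts that $\langle\hat\lambda^t\rangle\to\bar\lambda$ almost surely, with $\mathbf 1\otimes\bar\lambda\in F$. Section V shows that this is false. The argument in [1] passes from the vanishing of the communication terms $(W^t-\mathbf I)\hat\lambda^t$ to the vanishing of their tail sums. These terms can be of order $\gamma^t$, the same order as the drift, and they cannot be discarded. As in [5], their effect is to average the agents' drifts.

**Assumption 5.** We have $\sum_t\gamma^t=\infty$, and there is a continuous map $\vartheta:\Lambda\to\Theta$ such that:

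1. for every $\lambda\in\Lambda$, $\vartheta(\lambda)$ is a local minimizer of $\theta\mapsto\mathcal L(\pi_\theta,\lambda)$ on $\Theta$;
2. $\langle\hat G^t\rangle-G(\pi_{\vartheta(\langle\hat\lambda^t\rangle)})\to0$ almost surely.

With $\vartheta(\lambda)=\bar\theta(\mathbf 1\otimes\lambda)$, this is the behavior that [1] attributes to the two faster time scales when the critic is exact. We assume it here and do not derive it from the actor-critic updates.

Define the continuous functions $h(\lambda)=G(\pi_{\vartheta(\lambda)})-b$ and $q(\lambda)=\mathcal L(\pi_{\vartheta(\lambda)},\lambda)$. The averaged system and its set of equilibria are

$$
\dot\lambda=\hat P_\Lambda[h(\lambda)],\qquad
\bar F=\{\lambda\in\Lambda:(\mu-\lambda)^\top h(\lambda)\le0\ \text{ for all }\mu\in\Lambda\}.\tag{11}
$$

The next lemma is a form of local duality, which is classical under second-order conditions [13]. Continuity of $\vartheta$ is enough for our purposes.

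**Lemma 1.** *Under Assumptions 1 and 5, $\bar F=\arg\max_\Lambda q$, and*

$$
q(\mu)\le q(\lambda)+(\mu-\lambda)^\top h(\lambda)\qquad\text{for all }\lambda,\mu\in\Lambda.\tag{12}
$$

*Proof:* The right side of (12) equals $\mathcal L(\pi_{\vartheta(\lambda)},\mu)$. By local minimality and continuity of $\vartheta$, (12) holds for each fixed $\mu$ and all $\lambda$ close enough to $\mu$.

Now take any $\lambda,\mu\in\Lambda$. Put $v=\mu-\lambda$, $f(r)=q(\lambda+rv)$ and $u(r)=v^\top h(\lambda+rv)$ for $r\in[0,1]$. For each $r$ and all $z$ close enough to $r$, the local inequality reads

$$
f(z)-f(r)\ge(z-r)u(z).\tag{13}
$$

We use Dini's criterion [14, Ch. VI]: a continuous function on an interval is nondecreasing if a fixed one of its four Dini derivatives is nonnegative at every interior point. By (13), $f(r)-\int_0^ru$ has nonnegative right and nonpositive left Dini derivatives. It is therefore constant, and $f'=u$.

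For $z$ slightly above $r$, the slope $m(z)=(f(z)-f(r))/(z-r)$ satisfies $m(z)\ge u(z)$ by (13). Hence $m'(z)=(u(z)-m(z))/(z-r)\le0$, and so $u(z)\le m(z)\le m(r^+)=u(r)$. By Dini's criterion, $u$ is nonincreasing. Thus $f(1)\le f(0)+u(0)$, which is (12).

By (12), every point of $\bar F$ maximizes $q$. Conversely, if $\lambda$ maximizes $q$, then $(\mu-\lambda)^\top h(\lambda)=f'(0)\le0$ for every $\mu\in\Lambda$. ∎

**Theorem 2.** *Under Assumptions 1–5, $\operatorname{dist}(\hat\lambda_n^t,\bar F)\to0$ almost surely for every $n$. If $q$ has a unique maximizer $\bar\lambda$, then $\hat\lambda^t\to\mathbf 1\otimes\bar\lambda$ almost surely, and $\bar\lambda$ is asymptotically stable for (11).*

*Proof:* We use the standard distance argument for projected subgradient methods, as in [15]. Fix a sample path on which the limits in Theorem 1 and Assumption 5 hold. For $t\ge1$, write $\lambda^t=\langle\hat\lambda^t\rangle\in\Lambda$. Let $\mu^t$ be a point nearest to $\lambda^t$ in the nonempty compact set $\bar F$, and put

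$$
V^t=\|\hat\lambda^t-\mathbf 1\otimes\mu^t\|^2=\|\hat\lambda_\perp^t\|^2+N\operatorname{dist}(\lambda^t,\bar F)^2.
$$

We have $\|W^t\|\le1$ and $W^t(\hat\lambda^t-\mathbf 1\otimes\mu^t)=\mathbf 1\otimes(\lambda^t-\mu^t)+W^t\hat\lambda_\perp^t$. Nonexpansiveness therefore gives

$$
\begin{aligned}
V^{t+1}&\le\|W^t(\hat\lambda^t-\mathbf 1\otimes\mu^t)+\gamma^ty^t\|^2\\
&\le V^t+2N\gamma^t(\lambda^t-\mu^t)^\top\langle y^t\rangle+2M\gamma^t\|\hat\lambda_\perp^t\|+(M\gamma^t)^2\\
&\le V^t-2N\gamma^t\big(\max_\Lambda q-q(\lambda^t)\big)+o(\gamma^t).
\end{aligned}
$$

The last step uses Theorem 1, the limit $\langle y^t\rangle-h(\lambda^t)\to0$, and (12).

Fix $\varepsilon>0$. For large $t$, $V^t\ge\varepsilon$ implies $\operatorname{dist}(\lambda^t,\bar F)^2\ge\varepsilon/(2N)$. By compactness, it then implies $V^{t+1}\le V^t-\delta\gamma^t$, with $\delta>0$ independent of $t$. Also for large $t$, $V^t<\varepsilon$ implies $V^{t+1}<2\varepsilon$. Since $\sum_t\gamma^t=\infty$, the sequence eventually falls below $\varepsilon$ and afterwards stays below $2\varepsilon$. Hence $V^t\to0$.

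Finally, suppose $\bar F=\{\bar\lambda\}$. Along (11), nonexpansiveness and (12) give

$$
\frac{d}{dt}\,\frac12\|\lambda-\bar\lambda\|^2\le(\lambda-\bar\lambda)^\top h(\lambda)\le q(\lambda)-q(\bar\lambda).
$$

The right side is continuous and negative for $\lambda\ne\bar\lambda$, which proves asymptotic stability. ∎

**Remark 3.** If $\bar\lambda\in\bar F$ is interior to $\Lambda$, then $h(\bar\lambda)=0$. The constraints are then satisfied, so the feasibility conclusion of [1, Proposition 2] holds for the corrected limit.

## V. Counterexample

Take $N=2$, $K=1$, a single state, and actions $a_n\in\{0,1\}$. Let

$$
\Theta_n=[-1,1],\qquad \pi_{\theta_n}(1)=p_n:=\frac{1+\theta_n^2}{4},\qquad \phi(a)=(a_1,a_2)^\top,
$$

$$
c_n=a_n,\qquad g_1=\frac{3+a_1}{4},\qquad g_2=\frac{a_2}{4},\qquad b=\frac12,\qquad\Lambda=[0,1].
$$

Use $\Xi^t=\frac12\mathbf 1\mathbf 1^\top$ and the steps $\alpha^t=(t+1)^{-0.6}$, $\beta^t=(t+1)^{-0.75}$, $\gamma^t=(t+1)^{-0.9}$.

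**Proposition 1.** *This instance satisfies Assumptions 1–8 of [1], but $F$ contains no vector of the form $\mathbf 1\otimes\bar\lambda$. Hence [1, Theorem 2] is false as stated.*

*Proof:* In this proof, assumption numbers refer to [1]. The policies are positive and smooth, the state chain is trivial, and the costs are deterministic functions of the actions with values in $[0,1]$. The three step sequences are square-summable and not summable, with $\beta^t/\alpha^t\to0$ and $\gamma^t/\beta^t\to0$. The weight matrix is constant, positive and doubly stochastic, with $\rho=0$. This verifies Assumptions 1–4 and 6.

Over all product policies, $G$ ranges over $[3/8,5/8]$. So Slater's condition (Assumption 5) holds with either direction of the inequality.

Put $\kappa_n=\frac12(1+\hat\lambda_n/4)>0$. Up to a term independent of $\theta$, we have $\hat{\mathcal L}=\frac14\sum_n\kappa_n\theta_n^2$. Its minimizer $\theta=0$ is interior, as Assumption 7 requires.

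Next, $Q^{\pi_\theta}(a)=\sum_n\kappa_n(a_n-p_n)$. Under a fixed policy, successive actions are independent, so the mean temporal-difference increment is $\operatorname{Cov}(\phi)(\kappa-w)$. The covariance is positive definite, and hence $w_\theta=\kappa$. The error $w_\theta^\top\phi-Q^{\pi_\theta}$ does not depend on $a$. It drops out of (2) because $\nabla_{\theta_n}\log\pi_{\theta_n}$ has mean zero. Thus (2) reads $\dot\theta_n=-\kappa_n\theta_n/2$, whose unique fixed point $\bar\theta\equiv0$ is continuous in $\hat\lambda$. This is Assumption 8.

For every policy, $\bar G_1-b\ge1/4$ and $\bar G_2-b\le-1/4$. The only equilibrium of (10) is therefore $(1,0)$, which is not a consensus vector. ∎

In this instance $h\equiv-1/16$, so the averaged system has $\bar F=\{0\}$. This is the correct multiplier, since the global constraint is slack at $\theta=0$.

**Remark 4.** The same instance shows why (5) must be conditional. Start from $\hat G^0=(1,0)$, and let one fair coin choose between $\Xi^t\equiv\mathbf I_2$ and $\Xi^t\equiv\frac12\mathbf 1\mathbf 1^\top$. The unconditional version of (5) holds with $\rho=1/2$. On the first outcome the agents never communicate, while $y_1^t\ge1/4$ and $y_2^t\le-1/4$ for all $t$. Hence $\hat\lambda^t\to(1,0)$, and consensus fails with probability at least $1/2$.

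## VI. Conclusion

Consensus of the multipliers in the algorithm of Kahe and Kebriaei follows from a projection estimate and one triangle inequality, whatever the actor and critic do. Their common value need not approach an equilibrium of the agent-by-agent system (10). When the actor tracks a continuous branch of local minima, it approaches the equilibria of the averaged system (11). Deriving that tracking property from the coupled actor-critic updates is a separate question, which we have not addressed.

## References

[1] A. Kahe and H. Kebriaei, "A distributed primal-dual method for constrained multi-agent reinforcement learning with general parameterization," arXiv:2410.15335.

[2] K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Başar, "Fully decentralized multi-agent reinforcement learning with networked agents," in *Proc. ICML*, 2018.

[3] P. Bianchi, G. Fort, and W. Hachem, "Performance of a distributed stochastic approximation algorithm," *IEEE Trans. Inf. Theory*, 2013. arXiv:1203.1505.

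[4] G. Morral, P. Bianchi, and G. Fort, "Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks," arXiv:1410.6956.

[5] P. Bianchi and J. Jakubowicz, "Convergence of a multi-agent projected stochastic gradient algorithm for non-convex optimization," *IEEE Trans. Autom. Control*, 2013. arXiv:1107.2526.

[6] S. Lee and A. Nedić, "Asynchronous gossip-based random projection algorithms over networks," arXiv:1304.1757.

[7] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

[8] J. George, T. Yang, H. Bai, and P. Gurram, "Distributed stochastic gradient method for non-convex problems with applications in supervised learning," arXiv:1908.06693.

[9] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

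[10] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," in *Proc. IEEE CDC*, 2015.

[11] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[12] J. Chen and A. Rogozin, "A parameter-free zeroth-order algorithm for decentralized stochastic convex optimization," arXiv:2603.15219.

[13] D. G. Luenberger and Y. Ye, *Linear and Nonlinear Programming*, 3rd ed. Springer, 2008.

[14] S. Saks, *Theory of the Integral*, 2nd ed. Monografie Matematyczne, 1937.

[15] S. S. Ram, A. Nedić, and V. V. Veeravalli, "Distributed stochastic subgradient projection algorithms for convex optimization," *J. Optim. Theory Appl.*, 2010.
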